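\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\F{\overline{F}}
\def\1{\mathbf{1}}

\begin{document}
\title[Regular variation of filtered dependent sequences]{Regular variation of filtered dependent sequences: a Fourier multiplier criterion and application to risk assessment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many risk processes are obtained by applying a linear filter to dependent heavy-tailed shocks. We determine the deterministic filters on $\Z^d$, summed in the Ces\`aro sense, for which the single big jump formula holds for every stationary, asymptotically independent, regularly varying input of index $\alpha$. They are the filters that have a frequency response at every frequency and are bounded on $\ell^p$ for all $p$ near $\alpha$. Absolute summability is not needed when $\alpha>1$. The same filters make input and output jointly regularly varying whenever the extremal clusters of the input are $\alpha$-summable. The admissible indices form an interval, whose part above $1$ is invariant under $\alpha\mapsto\alpha/(\alpha-1)$. In the plane, the ideal low-pass filter with a square band is admissible for all $\alpha>1$, and the one with a circular band for no $\alpha$. For admissible filters and non-negative asymptotically independent shocks we compute the ruin probability and the expected time over a threshold, and we decide when the latter yields the extremal index. A sufficient condition is also given for shot noise with Poisson arrivals.
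\end{abstract}
\maketitle

\section{Introduction}

In insurance, hydrology, signal processing and dietary risk, the quantity under surveillance is often the accumulated effect of many shocks. If the shocks $X_t$ occur at regular times or sites and share the response $a=(a_k)$, this quantity is
\begin{equation}\label{filter}
Y_t=\sum_{k\in\Z^d}a_kX_{t-k},\qquad t\in\Z^d.
\end{equation}
For shocks that are regularly varying with index $\alpha$, one expects a large value of $Y_0$ to come from a single big jump, so that
\begin{equation}\label{jump}
\lim_{x\to\infty}\frac{\P(|Y_0|>x)}{\P(|X_0|>x)}=\sum_k|a_k|^\alpha .
\end{equation}
The usual risk indicators are computed from this formula and its multivariate versions.

The case of independent shocks is well understood. If they are centered when $\alpha>1$, then \eqref{jump} holds as soon as $\sum|a_k|^p<\infty$ for some $p<\alpha$ with $p\le2$; see \cite{DR}, \cite{MS} and \cite{HS}. Independence is hard to justify in practice, and it has been replaced by asymptotic independence; see \cite{ZSW} and \cite{HM}. Under a uniform version of this assumption, Tillier and Wintenberger \cite{TW} proved a Breiman lemma for matrices of random finite size and deduced several risk indicators for shot noise on a finite horizon. They suggested that the formula may persist in the stationary regime, and they proposed an extremal index based on the expected time over a threshold. To our knowledge, all results on infinite sums that leave the dependence unspecified require at least $\sum|a_k|<\infty$. This excludes ideal band-pass filters, the Hilbert transform and slowly damped oscillations.

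Our objective is to find the exact condition for stationary shocks and deterministic filters. The sum \eqref{filter} is understood as a limit in probability of Ces\`aro means. Theorem \ref{th:main} states that \eqref{jump} holds, with a finite limit, for all stationary, uniformly asymptotically independent, regularly varying inputs of index $\alpha$ if and only if the Fourier series of $a$ is Ces\`aro summable at every point and
\begin{equation}\label{crit}
z\mapsto a*z\ \text{ is bounded on }\ell^p(\Z^d)\text{ for all $p$ in a neighborhood of }\alpha.
\end{equation}
The condition is already necessary for the ratio in \eqref{jump} to stay bounded for all such inputs. It is sufficient for the joint regular variation of $(X,Y)$ for a much larger class of inputs, those with $\alpha$-summable extremal clusters.

The criterion has consequences with no counterpart for independent shocks. First, a lighter tail is not always safer. The causal filter $a_k=k^{-3/4}\sin(k^{3/4})$, $k\ge1$, satisfies \eqref{jump} for all the inputs above exactly when $3/2<\alpha<3$. For each $\alpha>3$, one of them produces an output with no moment of order larger than $3$. Second, the geometry of the pass band matters. In the plane, a square band is admissible for every $\alpha>1$ and a circular band for no $\alpha$.

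The proofs borrow three ideas from harmonic analysis. The transference principle of \cite{Cal} and \cite{CW} turns \eqref{crit} into moment bounds, and the counterexamples follow Stein's resonance argument \cite{St}. Moment bounds only give the order of the tail. To reach the limit one must neglect the remote coefficients, although they need not be small in any operator norm. We control them through the spectral measure of the exceedances, an object studied in \cite{MZ}. This works when the limiting spectral measure does not charge the discontinuities of the frequency response. The third idea, due to Lebedev and Olevskii \cite{LO1}, \cite{LO2}, shows that under \eqref{crit} these discontinuities always form a null set.

Section 2 sets the framework and Section 3 states the main results. Section 4 treats explicit filters, risk indicators and Poisson arrivals. The main proofs are in Section 5.

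\section{Framework and assumptions}

\subsection{Regularly varying fields}
Let $X=(X_t)_{t\in\Z^d}$ be a strictly stationary real field, and put $\F(x)=\P(|X_0|>x)$. A \emph{test function} is a bounded continuous function of finitely many coordinates that vanishes when all of them are close to zero.

\begin{definition}
The field $X$ is regularly varying with index $\alpha>0$ if there is a shift-invariant measure $\nu$ on $\R^{\Z^d}\setminus\{0\}$, homogeneous of order $-\alpha$, such that every test function $f$ is $\nu$-integrable and
\[
\lim_{x\to\infty}\frac{\E[f(X/x)]}{\F(x)}=\int f\,d\nu .
\]
A pair $(X,Y)$ is jointly regularly varying if the same holds for the $\R^2$-valued field $(X_t,Y_t)$, with the same normalization $\F$.
\end{definition}

The measure $\nu$ is the \emph{tail measure}; see \cite{KS} and \cite{WS}. The function $\F$ is then regularly varying with index $-\alpha$. For Karamata's theorem and Potter's bounds we refer to \cite{BGT}.

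\subsection{Filters and multipliers}
A filter is any real family $a=(a_k)_{k\in\Z^d}$. For $n\ge1$, set
\[
a^{(n)}_k=a_k\prod_{i=1}^d\Big(1-\frac{|k_i|}{n}\Big)_+,\qquad A_nX=a^{(n)}*X,\qquad m_n(\xi)=\sum_ka^{(n)}_ke^{-ik\cdot\xi}.
\]
We say that $Y=AX$ \emph{exists} if $(A_nX)_t$ converges in probability to $Y_t$ for every $t$. It coincides with \eqref{filter} whenever that series converges absolutely.

For $0<p<\infty$, let $\|a\|_{(p)}$ be the supremum of $\|a*z\|_p/\|z\|_p$ over finitely supported complex $z\ne0$. If $p\le1$, it equals $\|a\|_p$. If $p>1$, duality gives $\|a\|_{(p)}=\|a\|_{(p')}$, where $p'=p/(p-1)$. When $\|a\|_{(2)}<\infty$, define
\[
p_-=\inf\{p>0:\|a\|_{(p)}<\infty\}\in[0,2],\qquad
p_+=\begin{cases}p_-/(p_--1)&\text{if }p_->1,\\ \infty&\text{otherwise.}\end{cases}
\]
By the Riesz--Thorin theorem, $\|a\|_{(p)}$ is finite for $p\in(p_-,p_+)$. It is infinite for $p\notin[p_-,p_+]$.

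\subsection{Assumptions}
The first three conditions concern the shocks and the last two concern the filter.

\begin{itemize}
\item[\textbf{(H1)}] \textbf{Regular variation:} $X$ is stationary and regularly varying with index $\alpha$ and tail measure $\nu$.
\item[\textbf{(H2)}] \textbf{Uniform asymptotic independence:} as $x\to\infty$,
\[
\sup_{k\neq0}\P(|X_0|>x,|X_k|>x)=o(\F(x)).
\]
\item[\textbf{(H2')}] \textbf{Summable clusters:} $\sum_t|y_t|^\alpha<\infty$ for $\nu$-almost every $y$.
\item[\textbf{(H3)}] \textbf{Frequency response:} the functions $m_n$ are uniformly bounded and converge at every $\xi\in\R^d$ to a limit $m(\xi)$.
\item[\textbf{(H4)}] \textbf{Multiplier condition:} $\|a\|_{(p)}<\infty$ for all $p$ in a neighborhood of $\alpha$.
\end{itemize}

Condition \textbf{(H2)} is the one used in \cite{TW}. If a stationary field satisfies it and $X_0$ has balanced regularly varying tails, then \textbf{(H1)} holds with
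\begin{equation}\label{axes}
\int f\,d\nu=\sum_k\int_\R f(ue_k)\,\nu_0(du),\qquad \nu_0(|u|>s)=s^{-\alpha},
\end{equation}
where $(e_k)$ is the canonical basis. In particular \textbf{(H2')} holds. For $d=1$, condition \textbf{(H2')} means that the tail process tends to zero, which follows from the usual anticlustering condition; see \cite{BS}, \cite{Ja} and \cite{KS}. No mixing condition is imposed.

Condition \textbf{(H3)} implies $\|a\|_{(2)}<\infty$, and \textbf{(H4)} then reads $p_-<\alpha<p_+$. We write $D$ for the set of discontinuity points of $m$.

\section{Regular variation of filtered fields}

\subsection{Inside the multiplier interval}
We begin with the positive result.

\begin{theorem}\label{th:suff}
Assume \textbf{(H1)}, \textbf{(H3)} and \textbf{(H4)}. Assume also that \textbf{(H2')} holds or that $m$ is continuous. Then $Y=AX$ exists and, for every $\epsilon>0$,
\begin{equation}\label{negl}
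\lim_{n\to\infty}\limsup_{x\to\infty}\frac{\P(|Y_0-(A_nX)_0|>\epsilon x)}{\F(x)}=0.
\end{equation}
Each coordinate of $A_ny$ converges in $\nu$-measure, with limit denoted by $Ay$. The pair $(X,Y)$ is jointly regularly varying, and its tail measure is the image of $\nu$ under $y\mapsto(y,Ay)$.
\end{theorem}

The three theorems of this section are proved in Section 5. Under \textbf{(H2')}, $Ay$ is the absolutely convergent convolution $a*y$. Indeed $a$ is bounded, and it belongs to $\ell^{\alpha'}$ if $\alpha>1$.

\subsection{Outside the multiplier interval}
The conclusion fails in different ways on the two sides of the interval.

\begin{theorem}\label{th:fail}
Assume \textbf{(H3)}.
\begin{enumerate}
\item[(i)] If $\alpha\le p_-$, there is a non-negative field satisfying \textbf{(H1)} and \textbf{(H2)} for which $((A_nX)_0)_{n\ge1}$ is not bounded in probability.
\item[(ii)] If $\alpha\ge p_+$ and $\alpha>2$, then $Y=AX$ exists under \textbf{(H1)} and $\E|Y_0|^r<\infty$ for $r<p_+$. However, there is a non-negative field satisfying \textbf{(H1)} and \textbf{(H2)} for which
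\[
\E|Y_0|^r=\infty\ \text{ for all }r>p_+,\qquad \limsup_{x\to\infty}\frac{\P(|Y_0|>x)}{\F(x)}=\infty .
\]
\end{enumerate}
These fields can be chosen as factors of i.i.d.\ fields, hence ergodic. If $\alpha\notin\{p_-,p_+\}$, they can be chosen with $\F(x)\sim cx^{-\alpha}$.
\end{theorem}

\subsection{The characterization}
The next statement makes no prior assumption on the filter.

\begin{theorem}\label{th:main}
For a filter $a$ and $\alpha>0$, the following are equivalent.
\begin{enumerate}
\item[(a)] For every non-negative field satisfying \textbf{(H1)} and \textbf{(H2)}, $Y=AX$ exists and $\P(|Y_0|>x)=O(\F(x))$.
\item[(b)] For every field satisfying \textbf{(H1)} and \textbf{(H2)}, $Y=AX$ exists and, for every finite $I\subset\Z^d$ and every norm on $\R^I$,
\[
\lim_{x\to\infty}\frac{\P(\|(Y_t)_{t\in I}\|>x)}{\F(x)}=\sum_k\|(a_{t-k})_{t\in I}\|^\alpha<\infty .
\]
\item[(c)] For every field satisfying \textbf{(H1)} and \textbf{(H2')}, $Y=AX$ exists and $(X,Y)$ is jointly regularly varying.
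\item[(d)] The filter satisfies \textbf{(H3)} and \textbf{(H4)}.
\end{enumerate}
Moreover, the conclusion of (c) holds for all fields satisfying \textbf{(H1)} if and only if (d) holds and $m$ is continuous.
\end{theorem}

We call the filter \emph{$\alpha$-admissible} when (a)--(d) hold.

\begin{remark}
For $\alpha\le1$, admissibility means that $\sum|a_k|^p<\infty$ for some $p<\alpha$, which is the classical condition. For $\alpha>1$, a filter is $\alpha$-admissible if and only if it is $\alpha/(\alpha-1)$-admissible. A non-negative admissible filter is summable, since $m_n(0)$ converges. All new cases thus come from cancellation.
\end{remark}

\section{Applications}

\subsection{Slowly damped oscillations}
Our first filters are causal and not summable. The multiplier estimates below are classical; see \cite{Hi}.

\begin{corollary}
Let $d=1$, $0<\kappa<1$ and $1-\kappa/2<b<1$. Put $a_k=k^{-b}\sin(k^\kappa)$ for $k\ge1$ and $a_k=0$ otherwise. Then \textbf{(H3)} holds with $m$ continuous, and the filter is $\alpha$-admissible if and only if
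\[
\frac{\kappa}{\kappa+b-1}<\alpha<\frac{\kappa}{1-b}.
\]
\end{corollary}

\begin{proof}
By van der Corput's second derivative test and summation by parts, the sum of $a_ke^{-ik\xi}$ over any subinterval of $[L,2L)$ is $O(L^{1-b-\kappa/2})$, uniformly in $\xi$. So the Fourier series converges uniformly. The restriction of $a$ to $[L,2L)$ has $\ell^1$ norm $O(L^{1-b})$. By interpolation, its norm as an operator on $\ell^q$, $q\ge2$, is $O(L^{1-b-\kappa/q})$. Summing over dyadic $L$ gives $p_+\ge\kappa/(1-b)$.

Now let $z$ be the indicator of $[0,cL^{1-\kappa})$, with $c>0$ small. A positive proportion of the integers $t\in[L,2L)$ satisfy $\sin(t^\kappa)\ge3/4$, and for them $(a*z)_t\ge c'L^{1-\kappa-b}$. Hence $\|a\|_{(p)}\ge c''L^{1-b-\kappa/p'}$ for all large $L$, and $p_+\le\kappa/(1-b)$.
\end{proof}

\subsection{Low-pass filters}
Let $g$ be a bounded, real, even function with compact support in $(-\pi,\pi)^d$, and let $a$ be the family of its Fourier coefficients. For $1<p<\infty$, one has $\|a\|_{(p)}<\infty$ if and only if $g$ is a Fourier multiplier of $L^p(\R^d)$; see \cite{dL} and \cite{Jo}.

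\begin{corollary}\label{cor:low}
\begin{enumerate}
\item[(i)] If $g$ is the indicator of $[-1,1]^d$, the filter is $\alpha$-admissible if and only if $\alpha>1$.
\item[(ii)] If $d\ge2$ and $g$ is the indicator of the unit ball, the filter is admissible for no $\alpha$. For each $\alpha>2$, some input satisfying \textbf{(H1)} and \textbf{(H2)} gives $\E|Y_0|^r=\infty$ for all $r>2$.
\item[(iii)] If $d=2$ and $g(\xi)=(1-|\xi|^2)_+^\delta$ with $0<\delta<1/2$, the filter is $\alpha$-admissible if and only if $4/(3+2\delta)<\alpha<4/(1-2\delta)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The $m_n$ are the Fej\'er means of $g$. They are bounded and converge everywhere, the limit on the sphere in (ii) being $1/2$. In (i), $p_-=1$ by M.~Riesz's theorem and because $a\notin\ell^1$. In (ii), $p_-=2$ by Fefferman's theorem \cite{Fe}. In (iii), $p_-=4/(3+2\delta)$ by the theorem of Carleson and Sj\"olin \cite{CS}. Apply Theorems \ref{th:fail} and \ref{th:main}.
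\end{proof}

\begin{remark}
For the disc, $a_k=O(|k|^{-3/2})$, so \eqref{jump} does hold for independent centered shocks when $\alpha>4/3$. In that range the failure in (ii) is caused by dependence. In dimension $d\ge3$, Theorem \ref{th:main} shows that the Bochner--Riesz conjecture is equivalent to the following statement: for $0<\delta<(d-1)/2$, the filter with response $(1-|\xi|^2)^\delta_+$ is $\alpha$-admissible whenever $2d/(d+1+2\delta)<\alpha\le2$.
\end{remark}

\subsection{Ruin probability and expected time over a threshold}
Let $d=1$. Following \cite{TW}, consider
\[
\psi(x,T)=\P\Big(\max_{1\le t\le T}Y_t>x\Big),\qquad
ETOT(x,T)=\E\Big[\sum_{t=1}^T\1_{\{Y_t>x\}}\Bigm|\max_{1\le t\le T}Y_t>x\Big].
\]
Recall that a stationary sequence $Z$ has extremal index $\theta_Z\in[0,1]$ if $\P(\max_{t\le n}Z_t\le u_n)\to e^{-\theta_Z\tau}$ whenever $n\P(Z_0>u_n)\to\tau\in(0,\infty)$.

\begin{corollary}
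Let $X\ge0$ satisfy \textbf{(H1)} and \textbf{(H2)}, and let $a$ be $\alpha$-admissible with $\bar a=\max_ka_k>0$. Put $\theta=\bar a^\alpha/\sum_k(a_k)_+^\alpha$.
\begin{enumerate}
\item[(i)] Let $N\ge1$ be independent of $X$, with $\E[N^{1+\alpha+\epsilon}]<\infty$ for some $\epsilon>0$. For any norm $\|\cdot\|\le\|\cdot\|_1$ on finite sequences,
\[
\lim_{x\to\infty}\frac{\P(\|(Y_1,\dots,Y_N)\|>x)}{\F(x)}=\E\Big[\sum_{k\in\Z}\|(a_{1-k},\dots,a_{N-k})\|^\alpha\Big].
\]
\item[(ii)] We have
\[
\lim_{x\to\infty}\frac{\psi(x,T)}{\F(x)}=\sum_k\max_{1\le t\le T}(a_{t-k})_+^\alpha,\qquad
\lim_{T\to\infty}\lim_{x\to\infty}ETOT(x,T)=\frac1\theta .
\]
\item[(iii)] $Y$ has an extremal index if and only if $X$ has one, and then $\theta_Y=\theta\,\theta_X$. In particular, $\theta$ is the extremal index of $Y$ if and only if $X$ has extremal index $1$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Condition on $N=n$ and use Theorem \ref{th:main}(b). Dominated convergence applies, because Potter's bounds give $n\P(|Y_0|>x/n)\le Cn^{1+\alpha+\epsilon}\F(x)$.

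(ii) The first limit, say $c_T$, follows from Theorem \ref{th:suff} and \eqref{axes}. Hence $ETOT(x,T)\to Tc_1/c_T$. For every $l$ we have $T\bar a^\alpha\le c_T\le(T+2l)\bar a^\alpha+T\sum_{|k|>l}|a_k|^\alpha$, so $c_T/T\to\bar a^\alpha$.

(iii) Let $n\F(u_n)\to1$. Since $\P(Y_0>x)\sim c_1\F(x)$, it suffices to show that
\begin{equation}\label{maxima}
u_n^{-1}\Big(\max_{1\le t\le n}Y_t-\bar a\max_{1\le t\le n}X_t\Big)\to0\quad\text{in probability}.
\end{equation}
Fix $l$ so large that $\bar a_l=\max_ka^{(l)}_k>0$. Call a shock large if it exceeds $\epsilon u_n$. By \textbf{(H2)} and a union bound, with probability tending to one, no two large shocks in $[-l,n+l]$ are within distance $2l$, and none is within distance $l$ of $1$ or $n$. On this event,
\[
\Big|\max_{1\le t\le n}(A_lX)_t-\bar a_l\max_{1\le t\le n}X_t\Big|\le2\epsilon u_n\|a^{(l)}\|_1 .
\]
As $\epsilon$ is arbitrary, \eqref{maxima} holds for $a^{(l)}$. To let $l\to\infty$, use $\bar a_l\to\bar a$, the tightness of $u_n^{-1}\max_{t\le n}X_t$, and \eqref{negl} with a union bound over $t\le n$.
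\end{proof}

\subsection{Shot noise with Poisson arrivals}
We finally turn to the stationary regime of the continuous-time model of \cite{TW}, for a deterministic response that may change sign. Let $0<T_1<T_2<\cdots$ be the ages of the past shocks. They form a Poisson process of rate $\lambda$, independent of $X$. Here we prove sufficiency only.

\begin{proposition}\label{pr:poisson}
Let $d=1$, $\alpha>1$, and let $X\ge0$ satisfy \textbf{(H1)} and \textbf{(H2)}. Let $h$ be a bounded real function that vanishes on $(-\infty,0)$ and belongs to $L^s(\R)$ for some $s<\min(\alpha,2)$. Put $h^{(n)}(t)=(1-|t|/n)_+h(t)$. Assume that the Fourier transforms of the $h^{(n)}$ converge boundedly at every point, and that convolution by $h$ is bounded on $L^p(\R)$ for all $p$ near $\alpha$. Then $\sum_{k\ge1}h^{(n)}(T_k)X_k$ converges in probability to a variable $Y$, and
\[
\lim_{x\to\infty}\frac{\P(|Y|>x)}{\F(x)}=\lambda\int_0^\infty|h(t)|^\alpha dt .
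\]
\end{proposition}

The proof is given at the end of Section 5.

\section{Proofs of the main results}

\subsection{Preliminaries}
In this subsection the index set is $\Z^d$ or, for use in Proposition \ref{pr:poisson}, the real line. In the second case $a$ is a bounded function, sums are integrals, all exponents exceed $1$, and processes are measurable and continuous in probability. For a random variable, $\|V\|_p=(\E|V|^p)^{1/p}$. The spectral measure $\mu$ of a square integrable stationary field $V$ is defined without centering, by $\E[V_t\overline{V_0}]=\int e^{it\cdot\xi}\mu(d\xi)$.

The Ces\`aro weights are the Fourier transform of the Fej\'er kernel $K_n$, which is a probability density. This has two consequences. First,
\begin{equation}\label{fejer}
\|a^{(n)}\|_{(p)}\le\|a\|_{(p)} .
\end{equation}
Indeed, $a^{(n)}$ is an average of the modulated filters $(a_ke^{ik\cdot\xi})_k$, which settles $p\ge1$, and the case $p<1$ is obvious. Second, under \textbf{(H3)}, letting $l\to\infty$ in $m_l*K_n$ gives $m*K_n=m_n$.

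The first lemma is the transference principle of \cite{Cal} and \cite{CW}.

\begin{lemma}\label{lem:transf}
Assume \textbf{(H3)} and $\|a\|_{(p)}<\infty$. Let $V$ be a complex stationary field with $\E|V_0|^p<\infty$. Then $AV$ exists, and both $\|(A_nV)_0\|_p$ and $\|(AV)_0\|_p$ are at most $\|a\|_{(p)}\|V_0\|_p$. If $V$ is square integrable with spectral measure $\mu$, then
\begin{equation}\label{l2}
\E|(AV-A_nV)_0|^2=\int|m-m_n|^2d\mu .
\end{equation}
\end{lemma}

\begin{proof}
On $[-R,R]^d$, the field $A_nV$ depends only on the restriction of $V$ to $[-R-n,R+n]^d$. Apply \eqref{fejer} to this restriction, take expectations of $p$-th powers, divide by the volume and let $R\to\infty$. This gives the bound for $A_n$.

If $V$ is square integrable, then $\E|(A_lV-A_nV)_0|^2=\int|m_l-m_n|^2d\mu$. Dominated convergence gives convergence in $L^2$ and \eqref{l2}. If $p<2$, approximate $V$ in $L^p$ by its truncations; the uniform bound then gives convergence in $L^p$. The bound for $A$ follows from Fatou's lemma.
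\end{proof}

The next lemma is due in substance to Lebedev and Olevskii \cite{LO1}, \cite{LO2}. We give their argument with arithmetic progressions, adapted to the everywhere defined function $m$.

\begin{lemma}\label{lem:LO}
If \textbf{(H3)} holds and $\|a\|_{(p)}<\infty$ for some $p\in(1,2)$, then $D$ has Lebesgue measure zero.
\end{lemma}

\begin{proof}
For distinct $c_0,c_1\in\mathbb Q+i\mathbb Q$, let
\[
B_j=\{\xi\in\R^d:|m(\xi)-c_j|<|c_1-c_0|/10\},\qquad j=0,1 .
\]
Let $E$ be the set of points of $B_0$ whose neighborhoods all meet $B_1$ in positive measure.

\emph{Step 1: these countably many sets $E$ cover $D$.} Let $\xi\in D$. For some $\epsilon>0$, the set $\{|m-m(\xi)|>\epsilon\}$ meets every neighborhood of $\xi$. It does so in positive measure, because $m=\lim m*K_n$ everywhere. Cover its image under $m$ by finitely many open discs of radius $\epsilon/20$ with rational centers, each meeting that image. The preimage of one of them, with center $c_1$, meets every neighborhood of $\xi$ in positive measure. Choose a rational $c_0$ with $|c_0-m(\xi)|<\epsilon/20$. Then $|c_1-c_0|\ge9\epsilon/10$, and $\xi\in E$.

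Suppose from now on that one of the sets $E$ has positive measure. Let $E'\subset E$ and $B'\subset B_1$ be the subsets of density points. They have full measure in $E$ and $B_1$.

\emph{Step 2: for every $L$ and $J\subset\{1,\dots,L\}$, there is a progression $\xi_j=\xi+j\eta$, $1\le j\le L$, with $\xi_j\in B'$ for $j\in J$ and $\xi_j\in E'$ for $j\notin J$.} For $J=\emptyset$, take $\xi\in E'$ and $\eta=0$. Suppose that $(\xi_j)$ works for $J$, and let $l\notin J$. Since $\xi_l\in E$, there are arbitrarily small $u\ne0$ with $\xi_l+u\in B'$. Consider the progressions
\[
\xi_j'=\xi_j+u+(j-l)v,\qquad |v|<|u| .
\]
For $j\neq l$, as $v$ varies, $\xi_j'$ runs over a ball of radius at least $|u|$ contained in the ball with center $\xi_j$ and radius $L|u|$. Now $\xi_j$ is a density point of the set, $E'$ or $B'$, that contains it. So the proportion of $v$ for which $\xi_j'$ leaves this set tends to $0$ with $u$. For small $u$, one $v$ suits all $j\ne l$, and $(\xi_j')$ works for $J\cup\{l\}$.

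\emph{Step 3: a contradiction.} Let $\Phi$ and $\Psi$ be independent and uniform on $[0,2\pi]$. For any progression, the field $V_t=\sum_{j\le L}e^{i(\xi_j\cdot t+\Phi+j\Psi)}$ is stationary. Lemma \ref{lem:transf} gives
\begin{equation}\label{dirichlet}
\Big\|\sum_{j\le L}m(\xi_j)e^{ij\Psi}\Big\|_p\le\|a\|_{(p)}\Big\|\sum_{j\le L}e^{ij\Psi}\Big\|_p=O(L^{1-1/p}).
\end{equation}
By Khintchine's inequality, there are signs $\varepsilon_j$ with $\|\sum_{j\le L}\varepsilon_je^{ij\Psi}\|_p\ge\sqrt{L/3}$. Take the progression of Step 2 for $J=\{j:\varepsilon_j=1\}$. Then
\[
m(\xi_j)=\frac{c_0+c_1}2+\frac{c_1-c_0}2\,\varepsilon_j+r_j,\qquad|r_j|\le\frac{|c_1-c_0|}{10}.
\]
We bound the contribution of the $r_j$ by its $L^2$ norm. The left side of \eqref{dirichlet} is then at least
\[
|c_1-c_0|\Big(\frac1{2\sqrt3}-\frac1{10}\Big)\sqrt L-O(L^{1-1/p}).
\]
Since $p<2$, this contradicts \eqref{dirichlet} for large $L$.
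\end{proof}

We can now control the remote coefficients. For a continuous real function $\varphi$ with compact support in $\R\setminus\{0\}$, let $\mu_{x,\varphi}$ be the spectral measure of the field $(\varphi(X_t/x))_t$, divided by $\F(x)$.

\begin{lemma}\label{lem:negl}
Assume \textbf{(H3)} and \textbf{(H4)}. Let $X$ be stationary, with $\F$ regularly varying of index $-\alpha$. Suppose that, for every $\varphi$ as above, $\mu_{x,\varphi}$ converges weakly as $x\to\infty$ to a finite measure $\mu_\varphi$ with $\mu_\varphi(D)=0$. Then $Y=AX$ exists and \eqref{negl} holds.
\end{lemma}

\begin{proof}
Choose $p<\alpha<q$ with $\|a\|_{(p)}$ and $\|a\|_{(q)}$ finite. Since $\E|X_0|^p<\infty$, the field $Y$ exists. Fix $\delta\in(0,1)$. Let $\chi:\R\to[0,1]$ be continuous, with compact support in $\R\setminus\{0\}$, and equal to $1$ on $\{\delta\le|u|\le1/\delta\}$. With $\varphi(u)=u\chi(u)$, write
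\[
X_t/x=\varphi(X_t/x)+S_t+L_t,
\]
where $S_t$ and $L_t$ are the functions of $X_t/x$ that carry the remainder on $\{|X_t|<\delta x\}$ and on $\{|X_t|>x/\delta\}$. Both are bounded by $|X_t|/x$ in absolute value. Markov's inequality and Lemma \ref{lem:transf} give
\[
\P(|Y_0-(A_nX)_0|>\epsilon x)\le C\Big(\E|S_0|^q+\E|L_0|^p+\F(x)\int|m-m_n|^2d\mu_{x,\varphi}\Big),
\]
with $C$ independent of $n$, $x$ and $\delta$. The function $|m-m_n|^2$ is bounded and continuous outside $D$, so the integral converges as $x\to\infty$. By Karamata's theorem,
\[
\limsup_{x\to\infty}\frac{\P(|Y_0-(A_nX)_0|>\epsilon x)}{\F(x)}\le C'\Big(\delta^{q-\alpha}+\delta^{\alpha-p}+\int|m-m_n|^2d\mu_\varphi\Big).
\]
The last integral tends to $0$ as $n\to\infty$, by \textbf{(H3)}. Finally let $\delta\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:suff}}
By \textbf{(H1)}, the Fourier coefficients of $\mu_{x,\varphi}$ converge to $\int\varphi(y_0)\varphi(y_k)\,\nu(dy)$. As the torus is compact, $\mu_{x,\varphi}$ converges weakly to the measure $\mu_\varphi$ with these coefficients.

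We check that $\mu_\varphi(D)=0$. This is trivial if $m$ is continuous. Under \textbf{(H2')}, the set $\{t:\varphi(y_t)\ne0\}$ is finite for $\nu$-almost every $y$. Let $\Gamma$ be the set of $y$ for which it is finite and its first element in the lexicographic order is $0$. Splitting according to the position of this first element and using shift invariance, we get
\[
\int\varphi(y_0)\varphi(y_k)\,\nu(dy)=\int_\Gamma\sum_t\varphi(y_t)\varphi(y_{t+k})\,\nu(dy).
\]
Hence $\mu_\varphi$ has the density $(2\pi)^{-d}\int_\Gamma|\sum_t\varphi(y_t)e^{-it\cdot\xi}|^2\nu(dy)$. Condition \textbf{(H4)} forces $p_-<2$, so Lemma \ref{lem:LO} gives $\mu_\varphi(D)=0$. By Lemma \ref{lem:negl}, $Y$ exists and \eqref{negl} holds.

The portmanteau theorem yields
\[
\nu\big(|(A_ny-A_ly)_0|>\epsilon\big)\le\liminf_{x\to\infty}\frac{\P(|(A_nX-A_lX)_0|>\epsilon x)}{\F(x)} .
\]
By \eqref{negl}, each coordinate of $A_ny$ is Cauchy in $\nu$-measure, and so it converges. The limit map $A$ commutes almost everywhere with each shift and each dilation.

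Fix a finite set $I$, and let $Z=(X_t,Y_t)_{t\in I}$ and $Z^n=(X_t,(A_nX)_t)_{t\in I}$. Let $f$ be Lipschitz, with values in $[0,1]$, and zero on $\{\|z\|_\infty\le2r\}$. For $\epsilon<r$,
\begin{equation}\label{lip}
|f(z)-f(z')|\le\epsilon\,\mathrm{Lip}(f)\,\1_{\{\|z\|_\infty>r\}}+\1_{\{\|z-z'\|_\infty>\epsilon\}} .
\end{equation}
From \eqref{negl} we have $\P(\|Z\|_\infty>rx)=O(\F(x))$. Thus \eqref{lip} and \eqref{negl} give
\[
\lim_{n\to\infty}\limsup_{x\to\infty}\frac{\E|f(Z/x)-f(Z^n/x)|}{\F(x)}=0 .
\]
For fixed $n$, \textbf{(H1)} gives $\E f(Z^n/x)/\F(x)\to\int f((y,A_ny)_I)\,\nu(dy)$. Convergence in measure implies $\nu(\|(y,Ay)_I\|_\infty>r)<\infty$. So, by \eqref{lip} again, these integrals tend to $\int f((y,Ay)_I)\,\nu(dy)$. Such functions $f$ determine the convergence, and the theorem follows. \qed

\subsection{Proof of Theorem \ref{th:fail}}
We use L\'evy's inequality: for finitely many independent symmetric variables, $\P(\max_i|\eta_i|>x)\le2\P(|\sum_i\eta_i|>x)$. A field $V$ is called symmetric if $-V$ has the same law. The next lemma is a form of Stein's argument \cite{St}.

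\begin{lemma}\label{lem:stein}
Assume \textbf{(H3)}, and let $0<p<p_-$ and $\epsilon>0$. There is a bounded symmetric field $V$, which is a finite moving average of i.i.d.\ symmetric variables, such that $\|V_0\|_p\le\epsilon$ and $\P(|(A_nV)_0|>1)\ge1/4$ for all large $n$.
\end{lemma}

\begin{proof}
Convolution by $a$ is not of weak type $(p,p)$. Otherwise, by Marcinkiewicz interpolation with the exponent $2$, we would have $p_-\le p$. Hence there are a finitely supported real $z$ and a finite non-empty set $B$ such that $|a*z|>1$ on $B$ and $\|z\|_p^p\le\epsilon^p|B|$. For large $n$, also $|a^{(n)}*z|>1$ on $B$.

Let $\zeta_k$ be i.i.d.\ and symmetric, with values in $\{-1,0,1\}$ and $\P(\zeta_k\ne0)=1/|B|$. Put $V=z*\zeta$. As $p\le2$, conditioning on the $|\zeta_k|$ gives
\[
\E|V_0|^p\le\E\Big(\sum_kz_k^2\zeta_{-k}^2\Big)^{p/2}\le\frac{\|z\|_p^p}{|B|}\le\epsilon^p.
\]
By L\'evy's inequality, $(A_nV)_0=\sum_k(a^{(n)}*z)_k\zeta_{-k}$ exceeds $1$ in absolute value with probability at least $(1-(1-1/|B|)^{|B|})/2\ge1/4$.
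\end{proof}

In both cases we construct a symmetric factor $U$ of an i.i.d.\ field, and a regularly varying function $G$ of index $-\alpha$ with $\P(|U_0|>x)=o(G(x))$. Let $Z$ be an independent field of i.i.d.\ symmetric variables with $\P(|Z_0|>x)\sim G(x)$, and put $W=Z+U$. Then $\P(|W_0|>x)\sim G(x)$ and
\[
\sup_{k\ne0}\P(|W_0|>x,|W_k|>x)\le\P(|Z_0|>x/2)^2+2\P(|U_0|>x/2)=o(G(x)).
\]
So the positive part $X=W^+$ satisfies \textbf{(H1)} and \textbf{(H2)}, with $\F\sim G/2$. The fields $W^+$ and $W^-$ have the same law. Together with L\'evy's inequality, this gives
\begin{equation}\label{compare}
\P(|(A_nX)_0|>x/2)\ge\tfrac12\P(|(A_nW)_0|>x)\ge\tfrac14\P(|(A_nU)_0|>x).
\end{equation}
When $\alpha>2$, the same holds with $A$ in place of $A_n$.

\emph{Proof of (i).} Let $p_j$ increase strictly to $p_-$. By Lemma \ref{lem:stein} and scaling, there are independent bounded symmetric fields $V^j$ and integers $n_j$ with
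\[
\|V_0^j\|_{p_j}\le2^{-j},\qquad\P(|(A_{n_j}V^j)_0|>j)\ge1/4 .
\]
The series $U=\sum_jV^j$ converges almost surely and has finite moments of all orders below $p_-$. By L\'evy's inequality, $\P(|(A_{n_j}U)_0|>j)\ge1/8$. In view of \eqref{compare}, it remains to choose $G$.

If $\alpha<p_-$, take $G(x)=x^{-\alpha}$. If $\alpha=p_-$, Markov's inequality gives $\P(|U_0|>x)\le g(x):=\inf_jC_jx^{-p_j}$ for $x\ge1$, with constants $C_j\ge1$. The function $u\mapsto\log g(e^u)$ is concave and its slope tends to $-\alpha$. So $g$ is regularly varying with index $-\alpha$, and we take $G(x)=g(x)\log x$.

\emph{Proof of (ii).} The first assertion follows from Lemma \ref{lem:transf}. The reflected filter $\check a_k=a_{-k}$, with operator $\check A$, satisfies \textbf{(H3)} and has the same exponents $p_\pm$. Let $r_j$ decrease strictly to $p_+$, so that $r_j'<p_-$. Lemma \ref{lem:stein} provides independent fields $V^j$ with
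\[
\|V^j_0\|_{r_j'}\le4^{-j-1},\qquad\E|(\check AV^j)_0|\ge1/4 .
\]
Put $U^j_t=\operatorname{sign}((\check AV^j)_t)$. By stationarity and convergence in $L^2$,
\[
\E[(AU^j)_0V_0^j]=\E[U_0^j(\check AV^j)_0]\ge1/4 .
\]
H\"older's inequality yields $\|(AU^j)_0\|_{r_j}\ge4^j$. The field $U=\sum_{j\ge1}2^{-j}U^j$ is bounded by $1$. Its terms are independent and symmetric, so $\|(AU)_0\|_{r_j}\ge2^{-j}\|(AU^j)_0\|_{r_j}\ge2^j$. Hence $\E|(AU)_0|^r=\infty$ for all $r>p_+$. By \eqref{compare}, it remains to choose $G$ so that $\P(|(AU)_0|>x)$ is not $O(G(x))$.

If $\alpha>p_+$, take $G(x)=x^{-\alpha}$. If $\alpha=p_+$, there are $x_j\ge2$ with $x_{j+1}\ge x_j^2$ and $\P(|(AU)_0|>x_j)\ge x_j^{-\alpha-1/j}$. Set $G(x_j)=x_j^{-\alpha-2/j}$, and let $\log G$ be linear in $\log x$ between these points. The slopes are $-\alpha+O(1/j)$, so $G$ is regularly varying with index $-\alpha$. Since $x_j^{1/j}\to\infty$, this $G$ is suitable. \qed

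\subsection{Proof of Theorem \ref{th:main}}
By Theorem \ref{th:suff}, (d) implies (c). It also implies (b), by \eqref{axes} and because $\|a\|_\alpha\le\|a\|_{(\alpha)}<\infty$. Each of (b) and (c) implies (a).

Assume (a). Let $V$ be a stationary field bounded by $1$, and let $Z$ be an independent field of i.i.d.\ Pareto variables of index $\alpha$ on $[1,\infty)$. Both $Z$ and $Z+V$ are inputs allowed in (a), so $AV$ exists. Take $V_t=\cos(\xi\cdot t+\Phi)$, with $\Phi$ uniform on $[0,2\pi]$. Then $(A_nV)_0=\operatorname{Re}(m_n(\xi)e^{i\Phi})$, so $m_n(\xi)$ converges. Suppose next that $|m_{n_j}(\xi_j)|\ge4^j$ for some $n_j$ and $\xi_j$. Take $V_t=\sum_{j\ge1}2^{-j}\cos(\xi_j\cdot t+\Phi_j)$, with independent uniform phases. L\'evy's inequality gives $\P(|(A_{n_j}V)_0|>2^{j-1})\ge1/3$, which contradicts the existence of $AV$. This proves \textbf{(H3)}. Every $\alpha\notin(p_-,p_+)$ is covered by one of the two cases of Theorem \ref{th:fail}, so \textbf{(H4)} holds too.

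For the last assertion, sufficiency is contained in Theorem \ref{th:suff}, and (d) is necessary by the above. Suppose that (d) holds but $m$ is discontinuous, say $\xi_j\to\xi$ and $m(\xi_j)\to c\ne m(\xi)$. Let $R$ be independent of $\Phi$, with $\P(R>x)=x^{-\alpha}$ for $x\ge1$. Put $\Xi=\xi_j$ if $(2j)!\le R<(2j+1)!$ for some $j\ge1$, and $\Xi=\xi$ otherwise. The field $X_t=R\cos(\Xi\cdot t+\Phi)$ is stationary. It satisfies \textbf{(H1)}, because $\Xi\to\xi$ as $R\to\infty$.

Fix $n$ with $|m(\xi)-m_n(\xi)|<|c-m_n(\xi)|$. We have
\[
Y_0-(A_nX)_0=R\operatorname{Re}\big((m-m_n)(\Xi)e^{i\Phi}\big).
\]
Along $x=j!\sqrt j$, the quantity $x^\alpha\P(|Y_0-(A_nX)_0|>x)/\E|\cos\Phi|^\alpha$ tends to $|c-m_n(\xi)|^\alpha$ for even $j$, and to $|m(\xi)-m_n(\xi)|^\alpha$ for odd $j$. So $(X,Y)$ is not jointly regularly varying. \qed

\subsection{Proof of Proposition \ref{pr:poisson}}
Extend the counting process of the $T_k$ to a two-sided Poisson process $(N(t))_{t\in\R}$ with $N(0)=0$. The process $\widetilde X_t=X_{N(-t)+1}$ is stationary, with the same marginal law as $X$. Let $A_n$ be convolution by $h^{(n)}$ on $\R$. Then
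\[
Y^n:=\sum_{k\ge1}h^{(n)}(T_k)X_k=\lambda(A_n\widetilde X)_0+M(h^{(n)},X),
\]
where $M(g,V)=\int_0^\infty g(t)V_{N(t-)+1}\,(dN(t)-\lambda dt)$.

Consider the first term. By \textbf{(H2)},
\[
\lim_{x\to\infty}\frac{\E[\varphi(\widetilde X_0/x)\varphi(\widetilde X_t/x)]}{\F(x)}=e^{-\lambda|t|}\int\varphi^2d\nu_0 .
\]
By L\'evy's continuity theorem, the normalized spectral measures converge weakly to a multiple of a Cauchy law. By duality, convolution by $h$ is bounded on $L^p(\R)$ for some $p\in(1,2)$. Lemmas \ref{lem:LO} and \ref{lem:negl} show that $A\widetilde X$ exists and satisfies \eqref{negl}.

For the second term, recall that for predictable $H$ and $p>1$,
\[
\E\Big|\int H\,(dN-\lambda dt)\Big|^p\le C\,\E\int|H|^pdt+C\,\1_{\{p>2\}}\,\E\Big(\int H^2dt\Big)^{p/2};
\]
see \cite{MR}. With Minkowski's inequality, this gives
\[
\|M(g,V)\|_p\le C(\|g\|_p+\|g\|_2)\|V_0\|_p
\]
for every stationary sequence $V$ independent of $N$. Choose $\max(1,s)<p<\alpha<q$. Then $h^{(n)}\to h$ in $L^p\cap L^2\cap L^q$, so $M(h^{(n)},X)\to M(h,X)$ in $L^p$. Apply the bound with exponent $p$ to $X\1_{\{X>x\}}$ and with exponent $q$ to $X\1_{\{X\le x\}}$. Markov's inequality and Karamata's theorem give
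\[
\lim_{n\to\infty}\limsup_{x\to\infty}\frac{\P(|M(h-h^{(n)},X)|>\epsilon x)}{\F(x)}=0 .
\]
Hence $Y$ exists, and $Y-Y^n$ is negligible in the sense of \eqref{negl}.

It remains to treat a fixed $n$, which is the finite-horizon situation of \cite{TW}. Given the arrival times, the ratio $\P(|Y^n|>x\mid N)/\F(x)$ tends to $\sum_k|h^{(n)}(T_k)|^\alpha$, by \eqref{axes}. By Potter's bounds, it is at most $CN(n)^{2+\alpha}$. So $\P(|Y^n|>x)/\F(x)\to\lambda\int|h^{(n)}|^\alpha dt$. Compare $\P(|Y|>x)$ with $\P(|Y^n|>(1\pm\epsilon)x)$, and let $x\to\infty$, then $n\to\infty$, then $\epsilon\to0$. \qed

\end{document}
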